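\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Maximum Principle for Consensus under Increasing Peer Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the consensus theorem of Semonsen, Griffin, Squicciarini and Rajtmajer in its exact range of validity. Two or more agents on a finite connected graph, at least one of them stubborn, average their private preferences with their neighbors' opinions under a peer pressure $\rho^{(k)}$ that increases to infinity. The theorem asserts that all opinions tend to the stubbornness-weighted mean of the preferences. Griffin later observed that this can fail when the pressure grows quickly. We prove that it holds from every initial state if and only if $\sum_k 1/\rho^{(k)}=\infty$. The proof solves one Laplacian system and follows the largest entry of one vector. It uses no contraction estimates, fixed points or matrix asymptotics, and it also yields an error bound.
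\end{abstract}

\maketitle

\section{Introduction}
In the opinion model of DeGroot \cite{DeGroot74}, agents repeatedly average the opinions of their neighbors. Friedkin and Johnsen \cite{FJ90} added an attachment to innate beliefs, and Bindel, Kleinberg and Oren \cite{BKO15} studied the resulting update as a best response in a game. Such attachment usually prevents consensus.

Semonsen et al.\ \cite{SGSR17} multiply the influence of neighbors at time $k$ by an increasing peer-pressure coefficient $\rho^{(k)}$. Their main result (Theorem 8 of \cite{SGSR17}) states that, on a connected graph, $\rho^{(k)}\to\infty$ forces consensus at the stubbornness-weighted mean of the innate beliefs. Their argument has three stages. It treats each update as a contraction, finds the limit of the fixed points by repeated use of the Sherman-Morrison formula, and invokes a theorem on compositions of analytic contractions.

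That statement is false without a restriction on the growth of $\rho^{(k)}$. Griffin \cite{Griffin20} exhibited a two-agent system that oscillates, and added the hypothesis that the contraction constants have product zero. His argument keeps the first two stages and replaces the third by a variant of Banach's theorem, which itself needs a further assumption (see Section \ref{sec:convergence}). He evaluates the product for the two-agent system.

In this paper, we replace all three stages by a single scalar inequality. For a connected graph with at least two agents, one or more of them stubborn, and for increasing pressure, we show:
\begin{enumerate}
\item If $\rho^{(k)}\to\infty$ and $\sum_k1/\rho^{(k)}=\infty$, then opinions converge to the weighted mean from every initial state.
\item If $\sum_k1/\rho^{(k)}<\infty$, then this conclusion fails from almost every initial state.
\item If $\rho^{(k)}=k^a$ with $0<a<1$, then the error is $O(k^{-a})$.
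\end{enumerate}
Thus we prove the theorem of \cite{SGSR17} for every pressure sequence for which it is true. This includes the corrected theorem of \cite{Griffin20} for increasing pressure, as well as systems whose updates are not contractions in any common norm.

Several ingredients have precedents. When stubbornness is proportional to degree, the update is the iteration of Halpern \cite{Halpern67}. There the divergent-series condition is classical, and convergence follows from Wittmann's theorem \cite{Wittmann92}. Related iterations occur in dynamic programming \cite{HT75} and in the Friedkin-Johnsen model with a common vanishing stubbornness \cite{BVGY24}. Decentralized gradient descent with varying step size is analyzed in \cite{LM25}, again by following moving fixed points. Our device, adding a small solution of a Poisson equation before taking a maximum, is a discrete form of the perturbed test function method of Evans \cite{Evans89}. Similar corrections are standard in stochastic approximation \cite{BMP90}. Our contribution is to apply the device to this model, with a correction whose sign lets monotonicity of the pressure dispose of the error term. No result from these works is assumed.

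We recall the model in Section \ref{sec:model}. Section \ref{sec:convergence} contains the proof, its converse and the comparison with \cite{Griffin20}. We derive the error bound in Section \ref{sec:rate} and conclude in Section \ref{sec:conclusion}.

\section{Problem Statement and Model}\label{sec:model}
The following setting, which is that of \cite{SGSR17}, is in force throughout. Let $G=(V,E)$ be a connected simple graph on $V=\{1,\dots,n\}$, with $n\geq2$. The weights $w_{ij}=w_{ji}$ are positive on edges and zero elsewhere, and $d_i=\sum_jw_{ij}>0$. Agent $i$ has a preference $x_i^+\in[0,1]$ and a stubbornness $s_i\geq0$. Some of the $s_i$ may vanish, but not all. The pressure is increasing, by which we mean only
\begin{displaymath}
0<\rho^{(1)}\leq\rho^{(2)}\leq\cdots.
\end{displaymath}
From an initial state $\bx^{(0)}\in[0,1]^n$, opinions evolve by
\begin{equation}
x_i^{(k)}=\frac{s_ix_i^++\rho^{(k)}\sum_jw_{ij}x_j^{(k-1)}}{s_i+\rho^{(k)}d_i}.
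\label{eqn:update}
\end{equation}
This is a convex combination, so $\bx^{(k)}\in[0,1]^n$ for all $k$.

Write $\bA=(w_{ij})$, $\bD=\mathrm{diag}(d_i)$, $\bS=\mathrm{diag}(s_i)$ and $\bL=\bD-\bA$. In terms of the non-increasing sequence $\epsilon_k=1/\rho^{(k)}$, Eq.~(\ref{eqn:update}) reads
\begin{equation}
\bD\bx^{(k)}=\bA\bx^{(k-1)}+\epsilon_k\bS\big(\bx^+-\bx^{(k)}\big).
\label{eqn:matrix}
\end{equation}
The problem is to decide when $\bx^{(k)}\to c\one$, where $\one$ is the all-ones vector and
\begin{displaymath}
c=\frac{\sum_is_ix_i^+}{\sum_is_i}.
\end{displaymath}
Vector inequalities are entrywise, and $\norm{\cdot}$ is the maximum norm.

\section{Convergence}\label{sec:convergence}
In this section, we first prove the consensus theorem and then show that its hypothesis is sharp. Connectivity enters the proof only through the following standard fact.

\begin{lemma}\label{lem:poisson}
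Let $\bv\in\mathbb{R}^n$ and $\delta=\sum_iv_i/\sum_id_i$. There is a vector $\bz\geq\zero$ with $\bL\bz=\bv-\delta\bD\one$.
\end{lemma}
\begin{proof}
Since $\bu^T\bL\bu=\sum_{\{i,j\}\in E}w_{ij}(u_i-u_j)^2$ and $G$ is connected, the kernel of $\bL$ is spanned by $\one$. By symmetry, the range of $\bL$ consists of all vectors with entry sum zero, and $\bv-\delta\bD\one$ is one of them. Adding a multiple of $\one$ to a solution makes it non-negative.
\end{proof}

\begin{theorem}\label{thm:main}
If $\rho^{(k)}$ increases to infinity and $\sum_k1/\rho^{(k)}=\infty$, then for every initial state
\begin{displaymath}
\lim_{k\to\infty}\bx^{(k)}=\frac{\sum_is_ix_i^+}{\sum_is_i}\one.
\end{displaymath}
\end{theorem}
\begin{proof}
Fix $b>c$. The vector $\bv=\bS(b\one-\bx^+)$ has positive entry sum, so Lemma \ref{lem:poisson} gives $\delta>0$ and $\bz\geq\zero$ with
\begin{displaymath}
\bD\bz=\bA\bz+\bS(b\one-\bx^+)-\delta\bD\one.
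\end{displaymath}
Adding $\epsilon_k$ times this to Eq.~(\ref{eqn:matrix}) cancels the preferences:
\begin{multline}
\bD\big(\bx^{(k)}+\epsilon_k\bz\big)=\bA\big(\bx^{(k-1)}+\epsilon_k\bz\big)\\
+\epsilon_k\bS\big(b\one-\bx^{(k)}\big)-\delta\epsilon_k\bD\one.
\label{eqn:shifted}
\end{multline}

Let $m_k\geq0$ be the largest entry of $\bx^{(k)}+\epsilon_k\bz$. Take $k\geq2$ and an agent $i$ at which $m_k$ is attained. Since $\epsilon_k\bz\leq\epsilon_{k-1}\bz$, every entry of $\bx^{(k-1)}+\epsilon_k\bz$ is at most $m_{k-1}$. If $x_i^{(k)}\geq b$, then row $i$ of Eq.~(\ref{eqn:shifted}), divided by $d_i$, gives $m_k\leq m_{k-1}-\delta\epsilon_k$. Otherwise $m_k\leq b+\epsilon_k\norm{\bz}$. In either case,
\begin{equation}
m_k\leq\max\big\{m_{k-1}-\delta\epsilon_k,\;b+\epsilon_k\norm{\bz}\big\}.
\label{eqn:max}
\end{equation}

As $m_k\geq0$ and $\sum_k\epsilon_k=\infty$, the first case cannot occur for all large $k$. Hence $m_K\leq b+\epsilon_K\norm{\bz}$ for infinitely many $K$. For each such $K$, Eq.~(\ref{eqn:max}) and induction give $m_k\leq b+\epsilon_K\norm{\bz}$ for all $k\geq K$. Since $\epsilon_K\to0$, we obtain $\limsup_kx_j^{(k)}\leq\limsup_km_k\leq b$ for every agent $j$.

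Letting $b$ decrease to $c$ yields $\limsup_kx_j^{(k)}\leq c$. Finally, $\one-\bx^{(k)}$ obeys Eq.~(\ref{eqn:update}) with preferences $\one-\bx^+$, whose weighted mean is $1-c$. The same bound for this trajectory says that $\liminf_kx_j^{(k)}\geq c$.
\end{proof}

The vector $\bz$ has a simple meaning. At an opinion level $b>c$, the preferences pull downward in total, although a given agent may be pulled upward or not at all. The correction $\epsilon_k\bz$ shares out the total, so that every agent receives the same downward drift $\delta\epsilon_k$.

The convergence is uniform in the initial state. Indeed, Eq.~(\ref{eqn:update}) preserves order, so every trajectory lies between those started at $\zero$ and $\one$. These two trajectories also give the converse.

\begin{theorem}\label{thm:converse}
Suppose $\sum_k1/\rho^{(k)}<\infty$. Then:
\begin{enumerate}
\item The initial states from which $\bx^{(k)}\to c\one$ all lie in one affine hyperplane.
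\item Every trajectory converges to some multiple of $\one$ if and only if $G$ is not bipartite.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q=\max_is_i/d_i$ and $\theta=\prod_k(1+q\epsilon_k)^{-1}$. Summability gives $\theta>0$. The difference $\bu^{(k)}$ of two trajectories satisfies
\begin{equation}
(d_i+\epsilon_ks_i)u_i^{(k)}=\sum_jw_{ij}u_j^{(k-1)}.
\label{eqn:difference}
\end{equation}
For the trajectories started at $\one$ and $\zero$, induction gives
\begin{equation}
\bu^{(k)}\geq\prod_{l=1}^k(1+q\epsilon_l)^{-1}\one\geq\theta\one.
\label{eqn:gap}
\end{equation}
Now $\bx^{(k)}$ is an affine function of $\bx^{(0)}$, so the points of $\mathbb{R}^n$ from which $\bx^{(k)}\to c\one$ form a possibly empty affine subspace. By Eq.~(\ref{eqn:gap}) it omits $\zero$ or $\one$. This proves the first claim.

If $G$ is bipartite, compare the trajectories started at the indicator vector of one side and at $\zero$. By Eq.~(\ref{eqn:difference}) and the same induction, their difference is always zero on one side and at least $\theta$ on the other, with the sides alternating. They cannot both converge to multiples of $\one$.

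If $G$ is not bipartite, the stochastic matrix $\bP=\bD^{-1}\bA$ is irreducible and aperiodic. The powers of such a matrix converge to a matrix with identical rows \cite{LPW09}. So for each $K$ there is a number $a_K$ with $\bP^j\bx^{(K)}\to a_K\one$ as $j\to\infty$. Eq.~(\ref{eqn:matrix}) gives $\norm{\bx^{(l)}-\bP\bx^{(l-1)}}\leq q\epsilon_l$, and $\bP$ does not increase the norm. Therefore
\begin{displaymath}
\limsup_{k\to\infty}\norm{\bx^{(k)}-a_K\one}\leq q\sum_{l>K}\epsilon_l.
\end{displaymath}
The right side tends to zero as $K\to\infty$. Hence $\bx^{(k)}$ is a Cauchy sequence whose limit is a multiple of $\one$.
\end{proof}

Starting at $\bx^{(0)}=\bx^+$ does not rescue the unrestricted statement, as a variant of the example in \cite{Griffin20} shows. Take
\begin{equation}
\begin{gathered}
n=2,\qquad w_{12}=s_1=s_2=1,\\
\bx^{(0)}=\bx^+=(1,0),
\end{gathered}
\label{eqn:example}
\end{equation}
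and $\rho^{(k)}=4^k$. The gap $g_k=x_1^{(k)}-x_2^{(k)}$ satisfies $g_k=-g_{k-1}+\epsilon_k(1-g_k)$. Thus $|g_k|\geq|g_{k-1}|-2\epsilon_k$, and $|g_k|\geq1/3$ for all $k$.

We next recover Theorem 4.1 of \cite{Griffin20} for increasing pressure. Let $F_k$ be the affine map of $\mathbb{R}^n$ given by Eq.~(\ref{eqn:update}).

\begin{corollary}\label{cor:griffin}
Suppose $\rho^{(k)}$ increases to infinity and, in some fixed norm, the maps $F_k$ have contraction constants $\alpha_k<1$ with $\prod_k\alpha_k=0$. Then $\bx^{(k)}\to c\one$.
\end{corollary}
\begin{proof}
The difference of any two trajectories tends to zero. This rules out Eq.~(\ref{eqn:gap}) with $\theta>0$, so $\sum_k\epsilon_k=\infty$ and Theorem \ref{thm:main} applies.
\end{proof}

Theorem \ref{thm:main} is strictly stronger than this corollary. For two agents with $w_{12}=s_1=1$ and $s_2=0$, the linear part of $F_k$ sends the basis vector $\be_1$ to $\be_2$, and $\be_2$ to $\be_1/(1+\epsilon_k)$. A norm $N$ making every $F_k$ a contraction would satisfy $N(\be_2)<N(\be_1)<(1+\epsilon_k)N(\be_2)$ for all $k$. This is impossible when $\epsilon_k\to0$, yet Theorem \ref{thm:main} applies with $\rho^{(k)}=k$.

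Monotonicity of the pressure cannot be dropped. In the system of Eq.~(\ref{eqn:example}), let $\rho^{(k)}=k$ for even $k$ and $\rho^{(k)}=4^k$ for odd $k$. The sequence $x_1^{(0)},x_2^{(1)},x_1^{(2)},\dots$ starts at $1$, does not decrease at even steps, and loses at most $4^{-k}$ at an odd step $k$. It stays above $2/3$, whereas $c=1/2$. Here the contraction constants $1/(1+\epsilon_k)$ have product zero, and the fixed points $(1+\epsilon_k,1)/(2+\epsilon_k)$ tend to $c\one$. So these two properties alone do not imply convergence, contrary to Theorem 3.1 in the arXiv version of \cite{Griffin20}. That route requires some further control on the motion of the fixed points, such as summability of their increments.

For completeness, we also give a direct proof for bounded pressure (Theorem 9 of \cite{SGSR17}). It compares upper and lower limits, in the manner of Barles and Perthame \cite{BP87}.

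\begin{theorem}\label{thm:bounded}
If $\rho^{(k)}$ increases to $\rho^*<\infty$, then
\begin{displaymath}
\lim_{k\to\infty}\bx^{(k)}=(\bS+\rho^*\bL)^{-1}\bS\bx^+.
\end{displaymath}
\end{theorem}
\begin{proof}
Let $\overline{\bx}$ and $\underline{\bx}$ be the entrywise upper and lower limits of $\bx^{(k)}$. Taking these limits in Eq.~(\ref{eqn:update}) gives
\begin{displaymath}
(\bS+\rho^*\bL)\overline{\bx}\leq\bS\bx^+\leq(\bS+\rho^*\bL)\underline{\bx}.
\end{displaymath}
So $\bu=\overline{\bx}-\underline{\bx}\geq\zero$ satisfies $\bu^T(\bS+\rho^*\bL)\bu\leq0$. The matrix $\bS+\rho^*\bL$ is positive definite, because both summands are positive semidefinite, the form of $\bL$ vanishes only on multiples of $\one$, and $\one^T\bS\one>0$. Hence $\bu=\zero$ and both inequalities are equalities.
\end{proof}

\section{Convergence Rate}\label{sec:rate}
Eq.~(\ref{eqn:max}) becomes an error bound once $b$ is chosen well. Let $r_k=\norm{\bx^{(k)}-c\one}$ and $\gamma=\sum_is_i/\sum_id_i$. Fix $1\leq K\leq k$ and put $T=\sum_{l=K+1}^k\epsilon_l$.

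In the proof of Theorem \ref{thm:main}, take $b=c+\eta$ with $0<\eta\leq1$, so that $\delta=\gamma\eta$. Construct $\bz$ by applying the pseudoinverse of $\bL$ to $\bv-\delta\bD\one$ and subtracting the smallest entry of the result. Since $\norm{\bv}\leq2\max_is_i$ and $\delta\leq\gamma$, we have $\norm{\bz}\leq C$ for a constant $C$ depending only on $\bA$ and $\bS$.

The only property of the pressure used for Eq.~(\ref{eqn:max}) was monotonicity. Iterating it gives $m_k\leq\max\{m_K-\delta T,\,b+C\epsilon_K\}$. As $m_K\leq c+r_K+C\epsilon_K$, every agent satisfies
\begin{displaymath}
x_i^{(k)}-c\leq C\epsilon_K+\max\{r_K-\gamma\eta T,\;\eta\}.
\end{displaymath}
By continuity this also holds for $\eta=0$. The two terms in the maximum agree at $\eta=r_K/(1+\gamma T)\in[0,1]$. Applying the same estimate to $\one-\bx^{(k)}$, we arrive at the following.

\begin{theorem}\label{thm:rate}
There is a constant $C$, depending only on $\bA$ and $\bS$, such that for every increasing pressure sequence and all $1\leq K\leq k$,
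\begin{displaymath}
r_k\leq\frac{r_K}{1+\gamma\sum_{l=K+1}^k1/\rho^{(l)}}+\frac{C}{\rho^{(K)}}.
\end{displaymath}
\end{theorem}

\begin{corollary}
If $\rho^{(k)}=k^a$ with $0<a<1$, then $r_k=O(k^{-a})$. This cannot be improved to $o(k^{-a})$ unless $\bS\bx^+=c\bS\one$.
\end{corollary}
\begin{proof}
With $K=\lceil k/2\rceil$ we have $T\to\infty$. Hence $k^ar_k\leq\frac12K^ar_K+2C$ for large $k$, and $k^ar_k$ is bounded by induction. If $r_k=o(k^{-a})$, then $\bD\bx^{(k)}-\bA\bx^{(k-1)}=o(\epsilon_k)$, because $\bD\one=\bA\one$. Dividing Eq.~(\ref{eqn:matrix}) by $\epsilon_k$ and passing to the limit gives $\bS(\bx^+-c\one)=\zero$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On a connected graph with two or more agents, at least one of them stubborn, pressure that increases to infinity drives every trajectory to the weighted mean of the preferences exactly when $\sum_k1/\rho^{(k)}$ diverges. Sufficiency comes from one inequality for the largest corrected opinion, and necessity from comparing two trajectories.

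The authors of \cite{SGSR17} ask about asymmetric influence. The proof of Theorem \ref{thm:main} uses symmetry only in Lemma \ref{lem:poisson}. For a strongly connected directed graph, the Perron-Frobenius theorem shows that $\bL$ has rank $n-1$ and a positive left null vector $(\pi_i)$. The lemma then holds with $\delta=\sum_i\pi_iv_i/\sum_i\pi_id_i$. Under the same hypotheses on the pressure, the same proof gives consensus at $\sum_i\pi_is_ix_i^+/\sum_i\pi_is_i$. Networks that change in time would require a time-dependent $\bz$, and we leave them for future work.

\end{document}
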